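# On the Realizability of Additive Noise Models as Temporally Aggregated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Instantaneous causal models are often justified as temporal aggregates of a fast underlying process. We ask which additive noise models $Y=f(X)+N$ admit this justification when the underlying mechanisms are left unspecified. The question amounts to finding the additive noise models whose joint law is infinitely divisible. We answer it under any one of three mild regularity conditions, without moment assumptions. Besides linear models there are exactly three families: a softplus mechanism with a logistic-beta cause, and a ReLU mechanism with a continuous or discrete Laplace cause. Each is a linear mixture of independent sources, and its additive noise property holds at only one window length. If the cause has a density, and either it is nonnegative or the noise is Gaussian, linearity follows for every measurable $f$.

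## 1 Introduction

Causal discovery from i.i.d. data requires assumptions that distinguish cause from effect. A standard choice is the additive noise model (ANM), in which the effect is a function of the cause plus independent noise. For nonlinear functions, such a representation typically exists in only one direction (Hoyer et al., 2008).

An ANM is instantaneous, although causation takes time. The usual explanation is that each observation is a sum over many short steps (Fisher, 1970; Granger, 1988). Fan, Gong and Zhang (2024) examined this explanation. They start from an ANM for a single step, ask whether the sum over $k$ steps is again an ANM, and find that this *functional consistency* is hard to obtain for nonlinear mechanisms.

An analyst, however, sees only the aggregate. The single steps could have non-additive noise, lags, feedback or confounders, and their sum might still follow an ANM. This suggests a converse question: **which ANMs are high-level aggregates of any process at all?** The central limit theorem does not settle it. If the window is fixed and the steps become shorter, the aggregate can remain far from Gaussian, and its regression function can remain nonlinear.

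### 1.1 Contributions

1. We classify the realizable ANMs (Theorem 3.4). It suffices that $f$ is convex or concave, or that $f$ is $C^2$ and the cause has a square-integrable density, or that the cause has a sufficiently smooth law.
2. We prove linearity, with no assumption on $f$, for Gaussian noise and for Gaussian or nonnegative causes with a density (Theorem 3.3).
3. We show that a nonlinear ANM cannot be the limit of a fixed mixing process, cannot hold at two window lengths of a Lévy process, and can point in the wrong causal direction (Sections 4 and 5).

### 1.2 Related work

Gong et al. (2017) showed that high aggregation turns a linear autoregression into a linear instantaneous model. Fan et al. (2024) gave a criterion for functional consistency in the nonlinear case. Luo, Sun and Zhang (2026) obtained affinity of the mechanism when the aggregated noise is required to be the aggregate of the original noises. All three prescribe the form of the underlying model, which we do not.

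Stoyanov (2026) proved that regression in a finite-variance Lévy process becomes linear as the window grows. Regression in stable vectors can be nonlinear (Hardin et al., 1991). Our results are exact at a fixed window and concern independence of the residual.

The independence properties behind our three families are classical. They appear in the characterizations of the gamma law by Lukacs (1955), and of the exponential and geometric laws by Ferguson (1964, 1965). Those theorems start from two independent sources and a given function, whereas we have to derive both the sources and the function. A special case of the softplus family also occurs among the reversible models of Zhang and Hyvärinen (2009). To our knowledge, infinitely divisible ANMs have not been classified before.

## 2 Preliminary

### 2.1 The Underlying Process and its Temporal Aggregation

We allow the underlying process to depend on $k$, and absorb the normalization factor into it.

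**Definition 2.1 (Aggregation Limit).** For each $k$, let $(X_t^{(k)},Y_t^{(k)})_{t\ge1}$ be strictly stationary. Assume that $(X_1^{(k)},Y_1^{(k)})\to0$ in probability, and that the strong mixing coefficients tend to zero uniformly in $k$. An *aggregation limit* is a limit in law of $\sum_{t=1}^k(X_t^{(k)},Y_t^{(k)})-b_k$, where the $b_k$ are constant vectors.

A classical blocking argument, recalled in Appendix A, describes these limits.

**Proposition 2.2 (Form of the Limits).** *The aggregation limits are exactly the infinitely divisible (ID) laws on $\mathbb R^2$.*

### 2.2 Infinite Divisibility

For an ID pair, write $\mathbb Ee^{i\xi X+i\tau Y}=e^{\psi(\xi,\tau)}$. Let $\nu$ be its Lévy measure and $\sigma^2$ the variance of the Gaussian component of $X$. We say that $X$ has *positive jumps* if $\nu\{x>0\}>0$, and similarly for negative jumps. We use the basic theory in Sato (1999) and three further facts.

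- **(F1)** If $X$ has positive (negative) jumps, it is unbounded above (below). If $X$ has a density, its support is a half-line or $\mathbb R$, and the density is positive almost everywhere on it (Sato, 1999, §24; Hudson and Tucker, 1975).
- **(F2)** If the Fourier transform of a finite positive measure on $\mathbb R$ agrees near $0$ with a function holomorphic in $|\tau|<\varepsilon$, the measure integrates $e^{t|y|}$ for $t<\varepsilon$ (Lukacs, 1970, Ch. 7).
- **(F3)** If the Laplace transform of a positive measure on $[0,\infty)$ converges for $s>0$ and continues analytically along $(s_0,\infty)$, it converges for $s>s_0$ (Landau's theorem; Widder, 1941, Ch. II).

## 3 Realizability: Classification of Aggregated Additive Noise Models

### 3.1 Definitions

**Definition 3.1 (Realizable ANM).** A pair $(X,Y)$ with $X$ nonconstant is an *ANM* if $N=Y-f(X)$ is independent of $X$ for some Borel $f:\mathbb R\to\mathbb R$. It is *linear* if $f$ can be chosen affine, and *realizable* if its law is an aggregation limit.

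Let $\alpha,\beta>0$, and let $U,V$ be independent variables from one row of the following table. Here $\Gamma_\alpha$ is a standard gamma variable of shape $\alpha$, and $x_\pm=\max(\pm x,0)$.

| Family | $U,\ V$ | $f_0(x)$ | $U-f_0(U-V)$ |
|---|---|---|---|
| Softplus | $-\log\Gamma_\alpha,\ -\log\Gamma_\beta$ | $\log(1+e^x)$ | $-\log(\Gamma_\alpha+\Gamma_\beta)$ |
| ReLU | exponential, rates $\alpha,\beta$ | $x_+$ | $\min(U,V)$ |
| Lattice ReLU | geometric on $\{0,1,\dots\}$, ratios $e^{-\alpha},e^{-\beta}$ | $x_+$ | $\min(U,V)$ |

In every row, $U$ and $V$ are ID, and $U-V$ has density or mass function proportional to $e^{\beta x-(\alpha+\beta)f_0(x)}$. The last column is independent of $U-V$, by beta–gamma independence in the first row and lack of memory in the others.

**Definition 3.2 (Exceptional Model).** A pair is *exceptional* if it has the law of
$$X=x_0+h(U-V),\qquad Y=c_1U-c_2V+S,$$
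where $h>0$, $c_1\ne c_2$, and $S$ is ID, possibly constant, and independent of $(U,V)$.

Since $Y=c_2(U-V)+(c_1-c_2)U+S$, every exceptional pair is a realizable nonlinear ANM.

### 3.2 Necessary and Sufficient Conditions for Realizability

We begin with the settings in which no nonlinear model occurs.

**Theorem 3.3 (Linearity without Smoothness).** *Let $(X,Y)$ be a realizable ANM in which $X$ has a density. If $N$ is Gaussian, or if $X$ does not have jumps of both signs, the model is linear. The second condition holds whenever $X$ is Gaussian or bounded on one side.*

See Appendix B for the proof. Our main result treats general causes and noises.

**Theorem 3.4 (Necessary and Sufficient Condition).** *Let $(X,Y)$ be an ANM that is not linear. Assume at least one of the following:*

*(a) $f$ is convex or concave;*

*(b) $f\in C^2(\mathbb R)$ and $X$ has a square-integrable density;*

*(c) $\int(1+\xi^2)\,|\mathbb Ee^{i\xi X}|^{1/2}\,d\xi<\infty$.*

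*Then $(X,Y)$ is realizable if and only if it is exceptional.*

Condition (a) assumes nothing about the cause, and (c) assumes nothing about $f$. None of the conditions restricts the noise.

Appendix C proves case (a). Under exponential tilting, the variance of $X$ must be the Laplace transform of a positive measure. This positivity forces the analytically continued Laplace transform of $(X,f(X))$ to vanish on certain lines. The first line determines the law of the cause, and the second, if present, determines the mechanism. Appendix D reduces (b) and (c) to (a).

**Remark 3.5 (Some Regularity Is Necessary).** Let $U$ be exponential and $V$ an independent geometric variable, and put $(X,Y)=(U-V,V)$. This pair is ID, and $X$ has a bounded density. Given $X=x$, the variable $V-\max(0,\lceil-x\rceil)$ is geometric with a ratio that does not depend on $x$. Thus a discontinuous staircase mechanism is realizable.

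## 4 Functional Consistency: Consequences for Recoverability

The first consequence concerns a fixed process, such as a stationary mixing nonlinear autoregression.

**Corollary 4.1 (Fixed Underlying Process).** *Let $(X_t,Y_t)$ be strictly stationary and strongly mixing. Suppose that $\big(\sum_{t\le k}X_t/g_1(k),\ \sum_{t\le k}Y_t/g_2(k)\big)$ converges in law after centering, where $g_1,g_2\to\infty$. If the limit is an ANM, it is linear.*

This includes heavy-tailed processes, whose limiting regression can be nonlinear. The second consequence is that the exceptional models depend on the choice of window.

**Corollary 4.2 (Two Window Lengths).** *Suppose that a bivariate Lévy process is an ANM at two distinct positive times, and satisfies one of (a)–(c) at each. Then it is a linear ANM at all positive times.*

Both proofs are in Appendix A. The classification also has a consequence for finite $k$. Weak limits of convolution powers of unbounded order are ID. Hence every non-realizable ANM has a weak neighborhood which, for all large $k$, contains no law of a sum of $k$ i.i.d. pairs.

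## 5 Example of a Reversed Direction

Let the $Y_t$ be i.i.d. gamma variables of shape $2/k$, and let $X_t=\epsilon_tY_t$ with independent fair signs $\epsilon_t$. The causal direction is $Y\to X$.

As $k\to\infty$, the sums of $Y_t$ over the positive and the negative signs converge jointly to independent unit exponentials $U,V$. The aggregate therefore converges to $(X,Y)=(U-V,U+V)$, and
$$Y=|X|+2\min(U,V)$$
is an exact ANM from $X$ to $Y$. There is no ANM in the true direction, because $X$ given $Y$ is uniform on $[-Y,Y]$.

## 6 Conclusion and Limitation

Under mild regularity, high temporal aggregation can explain a nonlinear ANM only in three explicit families. In each of them, the apparent nonlinearity comes from linear mixing of independent sources at one particular window length.

Limitations: We treat a scalar cause and give no rate in $k$. Irregular models such as the one in Remark 3.5 are not classified.

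## References

- Fan, S., Gong, M., and Zhang, K. (2024). On the recoverability of causal relations from temporally aggregated i.i.d. data. *ICML*.
- Ferguson, T. S. (1964). A characterization of the exponential distribution. *Ann. Math. Statist.* 35.
- Ferguson, T. S. (1965). A characterization of the geometric distribution. *Amer. Math. Monthly* 72.
- Fisher, F. M. (1970). A correspondence principle for simultaneous equation models. *Econometrica* 38.
- Gong, M., Zhang, K., Schölkopf, B., Glymour, C., and Tao, D. (2017). Causal discovery from temporally aggregated time series. *UAI*.
- Granger, C. W. J. (1988). Some recent development in a concept of causality. *J. Econometrics* 39.
- Hardin, C. D., Samorodnitsky, G., and Taqqu, M. S. (1991). Nonlinear regression of stable random variables. *Ann. Appl. Probab.* 1.
- Hoyer, P., Janzing, D., Mooij, J., Peters, J., and Schölkopf, B. (2008). Nonlinear causal discovery with additive noise models. *NIPS*.
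- Hudson, W. N., and Tucker, H. G. (1975). On admissible translates of infinitely divisible distributions. *Z. Wahrsch. Verw. Gebiete* 32.
- Ibragimov, I. A., and Linnik, Yu. V. (1971). *Independent and Stationary Sequences of Random Variables*.
- Lukacs, E. (1955). A characterization of the gamma distribution. *Ann. Math. Statist.* 26.
- Lukacs, E. (1970). *Characteristic Functions*, 2nd ed.
- Luo, G., Sun, B., and Zhang, K. (2026). On the recoverability of causal relations from bulk gene expression data. arXiv:2606.00568.
- Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*.
- Stoyanov, S. V. (2026). Stability of linear models under temporal aggregation. *Econometric Theory* 42.
- Widder, D. V. (1941). *The Laplace Transform*.
- Zhang, K., and Hyvärinen, A. (2009). On the identifiability of the post-nonlinear causal model. *UAI*.

## Appendix A. Proofs for Aggregation Limits and the Corollaries

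**Proof of Proposition 2.2.** For an ID law, take i.i.d. steps distributed as its $k$th convolution root.

Conversely, let $P$ be an aggregation limit and fix $n$. Cut the window into $n$ equal blocks separated by gaps of length $l_k\to\infty$. If $l_k$ grows slowly enough, the omitted terms sum to $o(1)$ in probability. By mixing, the block sums are asymptotically independent. Thus $Q_k^{*n}\Rightarrow P$, where $Q_k$ is the law of a block sum minus $b_k/n$.

For each linear functional $\ell$ we have $Q_k(\ell>M)^n\le Q_k^{*n}(\ell>nM)$, so $(Q_k)$ is tight. Any limit point $Q$ satisfies $Q^{*n}=P$. ∎

**Proof of Corollary 4.1.** The limit is realizable. A nondegenerate limit of normalized sums of a stationary strongly mixing sequence is stable (Ibragimov and Linnik, 1971, Theorem 18.1.1). Hence $X$ is stable and (c) holds. Exceptional causes are non-Gaussian with finite variance, so they are not stable. ∎

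**Proof of Corollary 4.2.** For an exceptional cause, $\mathbb Ee^{\theta X}$ has a simple pole at the right endpoint of its domain. Multiplying time by $r\ne1$ raises this function to the power $r$, so the two times cannot both be exceptional. At one of them, therefore, $Y-cX$ is independent of $X$ for some $c$. The corresponding factorization of the characteristic function holds at all times. ∎

## Appendix B. Proof for Linearity without Smoothness

From now on $(X,Y)$ is an ID ANM. Let $\mu$ be the law of $(X,f(X))$, let $P_X$ be the law of $X$, and put $\nu'=\nu|_{\{x\ne0\}}$. We may translate or rescale either variable, and add a multiple of $X$ to $Y$.

**Lemma B.1.** *If $f$ is convex and $f(X+a)-f(X)$ is a.s. constant for some $a\neq0$, the model is linear.*

*Proof.* The monotone function $f(x+a)-f(x)$ is constant on the convex hull of the support of $X$. Hence $f'(x+a)=f'(x)$ almost everywhere there. Since $f'$ is monotone, it is constant on the interior of that hull. ∎

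**Lemma B.2.** *Suppose that $N$ is Gaussian, or that $X$ does not have jumps of both signs. If $X$ has a density or $f$ is convex, the model is linear.*

*Proof.* Subtract a multiple of $X$ from $Y$ to make the Gaussian covariance diagonal. Decompose $(X,Y)=(X,Y')+(0,S)$ into independent ID vectors, where $S$ carries the Gaussian component of $Y$ and the jumps on $\{x=0\}$. Then
$$\mathbb E[e^{i\tau Y'}\mid X]=e^{i\tau f(X)}\phi(\tau),\qquad \phi(\tau)=\mathbb Ee^{i\tau N}/\mathbb Ee^{i\tau S}.$$
So $N'=Y'-f(X)$ is independent of $X$ and has characteristic function $\phi$. We claim that $N'$ is constant.

If $N$ is Gaussian, so is its convolution factor $N'$, by Cramér's theorem. Since $Y'$ has no Gaussian component, $|\phi(\tau)|\ge|\mathbb Ee^{i\tau Y'}|=e^{-o(\tau^2)}$. This proves the claim.

If $X$ has no positive jumps, then as $\theta\to+\infty$,
$$|\phi(\tau)|\ge\frac{|\mathbb Ee^{\theta X+i\tau Y'}|}{\mathbb Ee^{\theta X}}=\exp\Big(-\int_{x<0}e^{\theta x}(1-\cos\tau y)\,d\nu\Big)\longrightarrow1.$$
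This again proves the claim. The case of no negative jumps is symmetric.

Thus $\mu$ is ID, with Lévy measure $\nu'$ and Gaussian covariance $\operatorname{diag}(\sigma^2,0)$. If $\sigma>0$, conditioning on the non-Gaussian part shows that $f$ is almost everywhere constant.

Let $\sigma=0$, so that $\nu'\ne0$. For each finite restriction $\nu_1$ of $\nu'$, the compound Poisson expansion gives $\mu*\nu_1\ll\mu$. Hence, for $\nu'$-almost every $(a,b)$,
$$f(X+a)=f(X)+b\quad\text{a.s.}\tag{1}$$
Lemma B.1 finishes the convex case.

If $X$ has a density, then $\nu'$ is infinite, so (1) holds with arbitrarily small $a\ne0$. Let $I$ be the support of $X$. By (F1), for every $s$ the function $f(x+s)-f(x)$ has arbitrarily small periods almost everywhere on $I\cap(I-s)$. It therefore equals a constant $c(s)$ almost everywhere there. The function $c$ is measurable and additive, hence linear. By Fubini's theorem, $f$ is almost everywhere affine on $I$. ∎

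Theorem 3.3 follows from Lemma B.2 and (F1).

## Appendix C. Proof for Convex Mechanisms

Define the positive measures
$$K_a=2(1-\cos ax)\,\nu+\sigma^2a^2\delta_0,\qquad K=x^2\nu+\sigma^2\delta_0 .$$
Each $K_a$ is finite, and $K_a\le a^2K$. Since $e^{\psi(\xi,\tau)}=\hat\mu(\xi,\tau)\,\mathbb Ee^{i\tau N}$, a second difference in $\xi$ eliminates the noise. For every ID ANM we obtain
$$\hat\mu(\xi+a,\tau)\,\hat\mu(\xi-a,\tau)=\hat\mu(\xi,\tau)^2\exp\big(-\hat K_a(\xi,\tau)\big).\tag{2}$$

Assume that the model is not linear and that $f$ is convex, replacing $Y$ by $-Y$ if necessary. By Lemma B.2, $X$ has jumps of both signs, so it is unbounded in both directions. On each gap of its support, replace $f$ by linear interpolation. This preserves convexity.

### Step 1: A positive convolution identity

Subtract a multiple of $X$ from $Y$ so that $f(x)\ge c|x|-C$ with $c>0$. Then $\hat\mu(\xi,\tau)$ is continuous for $\operatorname{Im}\tau\ge0$ and holomorphic in $\tau$ for $\operatorname{Im}\tau>0$. Choose $\varepsilon>0$ such that $|\hat\mu(a,\tau)-1|<1/2$ whenever $|a|,|\tau|\le\varepsilon$ and $\operatorname{Im}\tau\ge0$.

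For $|a|\le\varepsilon$, taking logarithms in (2) extends $\hat K_a(0,\cdot)$ holomorphically to the upper half-disc, continuously up to the real axis. The contribution of $\{y\ge0\}$ has such an extension, so the contribution of $\{y<0\}$ does too. The latter also extends to the lower half-plane. By Morera's theorem and (F2), $\int e^{-ty}dK_a<\infty$ for $0\le t<\varepsilon$. Thus (2) holds for $0\le\operatorname{Im}\tau<\varepsilon$.

The measure $e^{-\varepsilon y/2}\mu$ has all moments. Hence (2) at $(0,i\varepsilon/2)$ gives $\int e^{-\varepsilon y/2}dK_a=O(a^2)$, and $e^{-\varepsilon y/2}K$ is finite by Fatou's lemma. Compare the coefficients of $a^2$ in (2) on $\operatorname{Im}\tau=\varepsilon/2$. Fourier uniqueness yields
$$Q=\mu*\mu*K,\tag{3}$$
where $Q$ is the image of $\tfrac12(x_1-x_2)^2\,\mu\otimes\mu$ under addition.

By convexity, $Q$ is carried by $\{y\ge2f(x/2)\}$. So for $(a,b)\in\operatorname{supp}K$ and $x\in\operatorname{supp}P_X$,
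$$b\ge2f(x+a/2)-2f(x).$$
Letting $x\to\pm\infty$ gives $b\ge as_\pm$, where $s_-<s_+$ are the limiting slopes of $f$. Both signs of $a$ occur, so both slopes are finite.

Normalize to $s_-=0$ and $s_+=1$, and use the coordinates $u=y$, $v=y-x$. Then $K$ is carried by $\{u,v\ge0\}$. Put
$$Z(A,B)=\int e^{-Au-Bv}d\mu,\qquad L(A,B)=\int e^{-Au-Bv}dK,\qquad \partial=\partial_A-\partial_B .$$
On the interior of the domain of $Z$, which includes $A,B>0$, equation (3) gives
$$\partial^2\log Z=L.\tag{4}$$
All assumptions are symmetric under $(x,u,v)\mapsto(-x,v,u)$.

### Step 2: The mechanism approaches its asymptotes exponentially

For $0<\lambda<1$, as $t\to\infty$,
$$g_t(\lambda):=t^{-1}\log Z(t(1-\lambda),t\lambda)\longrightarrow f^*(\lambda):=\sup_x(\lambda x-f(x)).$$
By (4), $g_t''(\lambda)=tL(t(1-\lambda),t\lambda)\ge tL(t,t)$. The convex functions $g_t$ converge, so $\int_{1/4}^{3/4}g_t''$ stays bounded. Hence $tL(t,t)$ stays bounded. In particular, $\sigma=0$.

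Since $L$ is nonincreasing in each variable, the functions $g_t''$ are locally uniformly bounded for large $t$. They are also convex, so they converge locally uniformly. Thus $f^*\in C^2(0,1)$, and
$$(1-\lambda)f^{*\prime\prime}(\lambda)=\lim_{t\to\infty}tL\big(t,t\lambda/(1-\lambda)\big)$$
is nonincreasing in $\lambda$. Write its limit as $\lambda\uparrow1$ as $1/\gamma_+$, where $0<\gamma_+\le\infty$. For $0<\delta<\gamma_+$ and $\lambda\ge1/2$, integration gives
$$\gamma_+^{-1}\log\tfrac1{1-\lambda}-C\le f^{*\prime}(\lambda)\le\delta^{-1}\log\tfrac1{1-\lambda}+C_\delta .$$
Now $\lambda$ is a subgradient of $f$ at $x$ exactly when $x=f^{*\prime}(\lambda)$. So $1-f'(x)=O(e^{-\delta x})$ as $x\to+\infty$. If $\gamma_+<\infty$, also $1-f'(x)\ge ce^{-\gamma_+x}$ for large $x$. Define $\gamma_-$ symmetrically.

It follows that $f$ has two asymptotes. Translate so that they are $y=0$ and $y=x$, and put $w(x)=f(x)-x_+\ge0$. On the graph of $f$ we have $u=x_++w$ and $v=x_-+w$. As $x\to\pm\infty$,
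$$w(x)=O(e^{-\delta|x|})\ \text{ for }\delta<\gamma_\pm,\qquad w(x)\ge ce^{-\gamma_\pm|x|}\ \text{ if }\gamma_\pm<\infty.\tag{5}$$

### Step 3: The Laplace transform diverges at finite endpoints

Let $\alpha=\sup\{\theta\geq 0:\mathbb Ee^{\theta X}<\infty\}$, and define $\beta$ in the same way for $-X$. Since $w$ is bounded, (4) holds for $A>-\alpha$, $B>-\beta$. We show that $\alpha<\infty$ and $\mathbb Ee^{\alpha X}=\infty$.

For $t>0$, let $R_t(A)=-(\partial_B\log Z)(A,t-A)$. This is the mean of $v$ under the law proportional to $e^{-Ax-tv}P_X$. By (4),
$$R_t''(A)=\int x^2v\,e^{-Ax-tv}\,d\nu'.\tag{6}$$

*Suppose $\alpha=\infty$.* As $A\to-\infty$, the tilted law moves to $+\infty$, where $v\to0$. Thus the convex function $R_t$ and its derivative tend to zero. Integrating (6) twice from $-\infty$ shows that $v\nu'$ vanishes on $\{x>0\}$, and that $R_t(A)=\int_{x<0}ve^{-Ax-tv}d\nu$.

As $t$ is arbitrary, Laplace uniqueness gives $v\mu=\mu*(v1_{x<0}\nu)$. The last factor is nonzero, because $v\ge|x|$ on negative jumps. The left side is carried by the graph of $f$, so (1) holds for some $a<0$. This contradicts Lemma B.1.

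*Suppose $\alpha<\infty$ and $\mathbb Ee^{\alpha X}<\infty$.* Let $\rho=e^{\alpha x-v}P_X$, and let $\Pi$ be the $x$-marginal of $ve^{\alpha x-v}\nu'$. Write $\mathcal L$ for the two-sided Laplace transform. For $0<s<1$,
$$r(s):=R_1(s-\alpha)=\frac{\mathcal L[v\rho](s)}{\mathcal L[\rho](s)},\qquad r''=\mathcal L[x^2\Pi],$$
and $0<r(0+)<\infty$. Boundedness and convexity give $\int_0^{1/2}s\,r''(s)\,ds<\infty$, so $\Pi(1,\infty)<\infty$.

Choose $M$ so that $\Pi_1=\Pi|_{(M,\infty)}$ has mass less than $r(0+)$. Then $r_1=r-\mathcal L[\Pi_1]$ is analytic at $0$, with $r_1(0)>0$, and
$$r_1\,\mathcal L[\rho]+\mathcal L[\rho*\Pi_1]=\mathcal L[v\rho].$$
The right side is analytic at $0$ by (5). So are the contributions of $(-\infty,0)$ to the two transforms on the left, and we move these to the right.

Expand in powers of $s_0-s$ at a small $s_0>0$. The two remaining transforms have nonnegative coefficients. Those of the first are $m_n=\int_{[0,\infty)}x^ne^{-s_0x}d\rho/n!$. Dropping the second and applying Cauchy's estimates gives
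$$m_n\eta^n\le C\Big(1+\sum_{j<n}m_j\eta^j\Big),$$
with $C,\eta>0$ independent of $s_0$. Hence $m_n\eta^n\le C(1+C)^n$. Letting $s_0\downarrow0$ shows that $\rho$ has a positive exponential moment, contrary to the definition of $\alpha$.

By symmetry, $0<\alpha,\beta<\infty$ and $\mathbb Ee^{\alpha X}=\mathbb Ee^{-\beta X}=\infty$.

### Step 4: The law of the cause

In Steps 4 and 5, multiply $\mu$, $\nu$ and $K$ by $e^{\alpha u+\beta v}$, keeping the notation $Z,L,R_t$. Then (4) and (6) hold for $A,B>0$. Put $m=e^{\alpha u+\beta v}P_X$, and decompose
$$Z(A,B)=F(A)+G(B)+W(A,B),$$
where
$$F(A)=\int_{x\ge0}e^{-Ax}dm,\qquad G(B)=\int_{x<0}e^{Bx}dm,$$
$$W(A,B)=\int e^{-Ax_+-Bx_-}\big(e^{-(A+B)w}-1\big)\,dm.$$
By Step 3, $F(0+)=G(0+)=\infty$. By (5), $W$ is holomorphic for $\operatorname{Re}A,\operatorname{Re}B>-\delta$, for some $\delta>0$. It vanishes on $A+B=0$.

For real $A,B>0$, equation (4) expresses $Z(A+\zeta,B-\zeta)$ as the exponential of a holomorphic function on $-A<\operatorname{Re}\zeta<B$. So $Z$ has no zeros there, and (4) and its derivatives hold at these complex points.

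*Boundary regularity.* Let $R=R_1$, and let $\Pi$ now be the $x$-marginal of $ve^{-v}\nu'$. We have
$$F(A)=\frac{-G'(1-A)-W_B(A,1-A)}{R(A)}-G(1-A)-W(A,1-A).\tag{7}$$
Thus $R(0+)=0$. As $R$ is nonnegative and convex on $(0,1)$, we get $R'(0+)\ge0$ and $\int_0^{1/2}R''<\infty$. Since $|R''(s+i\xi)|\le R''(s)$, both $R$ and $R'$ extend continuously to the imaginary axis.

Integrating (6) twice in the imaginary direction gives
$$\operatorname{Re}R(s+i\xi)=R(s)-\int(1-\cos\xi x)e^{-sx}\,d\Pi .$$
By Fatou's lemma, $R(i\xi)\ne0$ unless $\xi$ belongs to
$$\Lambda_v=\{\xi:\ \xi x\in2\pi\mathbb Z\ \text{ for $\nu'$-almost all jumps with } v>0\}.$$
Negative jumps exist, so $\Lambda_v$ is a discrete subgroup. For the same reason, $R''$ is bounded below near $0$, and $R(s)\ge cs^2$.

By (7), $F$ and $F'$ extend continuously to $i(\mathbb R\setminus\Lambda_v)$. Also $|F(A)|\le F(\operatorname{Re}A)\le C(\operatorname{Re}A)^{-2}$ for $0<\operatorname{Re}A\le1/2$. The same holds for $G$, with the analogous group $\Lambda_u$.

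*Vanishing on $A+B=0$.* Let $\mathcal C=\partial_A\partial_B\log Z$. For fixed $\eta>0$,
$$\iint_{[\epsilon,\eta]^2}\mathcal C=\log\frac{Z(\epsilon,\epsilon)Z(\eta,\eta)}{Z(\epsilon,\eta)Z(\eta,\epsilon)}\longrightarrow-\infty\qquad(\epsilon\downarrow0),$$
because the ratio is of order $1/F(\epsilon)+1/G(\epsilon)$. So there are positive $A_n,B_n\to0$ with $\mathcal C(A_n,B_n)\to-\infty$. From $\partial^2\mathcal C=L_{AB}$ we obtain
$$\operatorname{Re}\mathcal C(A+i\xi,B-i\xi)=\mathcal C(A,B)-\int(1-\cos\xi x)\,uv\,e^{-Au-Bv}d\nu'\le\mathcal C(A,B).$$
Hence $|\mathcal C|\to\infty$ along $(A_n+i\xi,B_n-i\xi)$. If $\xi\notin\Lambda_u\cup\Lambda_v$, then $Z^2\mathcal C=ZZ_{AB}-Z_AZ_B$ stays bounded along this sequence. So $Z\to0$, which means
$$F(i\xi)+G(-i\xi)=0.$$

*Identification of $m$.* By Morera's theorem, $F(A)$ and $-G(-A)$ join to a function $\Phi$ that is holomorphic off $i(\Lambda_u\cup\Lambda_v)$. Near the imaginary axis, $|\Phi(A)|\le C|\operatorname{Re}A|^{-2}$.

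Near a singular point $A_0$, apply the sub-mean inequality to $\log|\Phi|$ on the disc with center $A$ and radius $|A-A_0|/2$. It gives $|\Phi(A)|\le C'|A-A_0|^{-2}$, so $A_0$ is at most a double pole. Outside $i\Lambda$, where $\Lambda=\Lambda_u\cap\Lambda_v$, the function is bounded from one side and there is no pole. At $0$, it tends to $+\infty$ from the right and to $-\infty$ from the left, so the pole is simple.

The bounds on $F$ and $G$ show that $m$ is tempered. Its Fourier transform is the distributional limit of $\Phi(\epsilon+i\xi)-\Phi(-\epsilon+i\xi)$. This is supported on $\Lambda$, and near $0$ it is a multiple of $\delta_0$. There are two cases.

- If $\Lambda=\{0\}$, then $m$ is a multiple of Lebesgue measure.
- If $\Lambda=(2\pi/h)\mathbb Z$, all jumps of $X$ lie in $h\mathbb Z$. As $\sigma=0$, the measure $m$ is carried by a coset of $h\mathbb Z$, and its Fourier transform shows that it is uniform there. By our interpolation, the continuous function $f^{*\prime}$ takes values in this coset, so it is constant. Hence $f=x_+$ and the coset contains $0$.

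In both cases, $P_X$ is proportional to $e^{\beta x-(\alpha+\beta)f(x)}$ times Lebesgue or counting measure.

### Step 5: The mechanism

Suppose that $m$ is a multiple of Lebesgue measure and $f\ne x_+$. Let $D=\{(x,y):x_+<y<f(x)\}$. Integration over the region above the graph gives, up to a positive constant,
$$Z=\frac{A+B}{AB}\,H,\qquad H(A,B)=1-AB\iint_De^{-Au-Bv}\,du\,dv .$$
By (5), $H$ is analytic for $A>-\gamma_+$, $B>-\gamma_-$. The operator $\partial_A\partial_B\partial^2$ annihilates $\log A$, $\log B$ and $\log(A+B)$. So for $A,B>0$,
$$\partial_A\partial_B\partial^2\log H=\int uv\,e^{-Au-Bv}dK.\tag{8}$$

On $(0,\gamma_+)\times(0,\gamma_-)$, the function $J(a,b)=1-H(-a,-b)$ has positive partial derivatives. It tends to $0$ as $a\downarrow0$. It tends to $\infty$ as $a\uparrow\gamma_+$, by (5) if $\gamma_+$ is finite and trivially otherwise. Thus $J(a,b)=1$ defines a smooth function $a=a(b)$.

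Fix such a pair $(a,b)$. On the ray $(A,B)=s(a,b)$ we have $H>0$ for all $s>-1$. By (F3), equation (8) holds for all these $s$, so its left side is nonnegative. Multiply it by $H^4$ and let $s\downarrow-1$. The limit is
$$-6J_aJ_b(J_a-J_b)^2\ge0 .$$
Therefore $J_a=J_b$, and $a(b)=\gamma-b$ for a constant $\gamma>0$.

For $b$ in an open interval, the equation $J(\gamma-b,b)=1$ now reads
$$\int\big(e^{\gamma f(x)}-e^{\gamma x_+}\big)e^{-bx}dx=\frac{\gamma}{b(\gamma-b)}=\int\min(1,e^{\gamma x})\,e^{-bx}dx .$$
Laplace uniqueness gives $e^{\gamma f(x)}=1+e^{\gamma x}$.

### Step 6: The noise

Return to the untilted measures. After rescaling, $\mu$ is the law of $(U-V,f_0(U-V))$ for a row of the table.

The ID ANM $(U-V,U)$ has this same $\mu$. It has no Gaussian component and no jumps on $\{x=0\}$. By (4), $\mu$ determines $K$, so the Lévy measure of $(U-V,U)$ is $\nu'$. Since $\sigma=0$, comparison of the Lévy triplets and the first marginals gives
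$$(X,Y)\overset d=(U-V,\ U+S),$$
with $S$ ID and independent of $(U,V)$. Undoing the normalizations proves case (a). ∎

## Appendix D. Proof for Smooth Mechanisms and Smooth Causes

Under (b) or (c), $X$ has a density $p$. By Theorem 3.3 and (F1), we may assume that $X$ has jumps of both signs and that $p>0$ almost everywhere on $\mathbb R$.

### D.1 Condition (c) implies condition (b)

The function $q=-\operatorname{Re}\psi$ satisfies $q(\xi,0)\le2q(\xi,\tau)+2q(0,\tau)$. Hence $|\hat\mu(\xi,\tau)|\le C_\tau|\mathbb Ee^{i\xi X}|^{1/2}$, with $C_\tau$ locally bounded. By Fourier inversion, $pe^{i\tau f}$ has a version that is $C^2$ in $x$ and jointly continuous in $(x,\tau)$.

The convolution square root of $P_X$ has a bounded density, which is positive almost everywhere by (F1). So $p$ is bounded and positive everywhere. Dividing by $p$ gives jointly continuous versions of $e^{i\tau f(x)}$ that are multiplicative in $\tau$. They equal $e^{i\tau\tilde f(x)}$ for a continuous $\tilde f$, with $\tilde f=f$ almost everywhere. As $e^{i\tilde f}$ is $C^2$, so is $\tilde f$.

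### D.2 Condition (b) implies condition (a)

Suppose that $f''$ takes both signs. We show that two points of equal slope produce an interference pattern incompatible with (2).

Let $I_j$ be the components of $\{f''\ne0\}$. For $\lambda\in f'(I_j)$, let $x_j(\lambda)\in I_j$ solve $f'(x_j)=\lambda$, and put
$$z_j=(x_j,f(x_j)),\qquad \varphi_j=f(x_j)-\lambda x_j,\qquad c_j=e^{\pm i\pi/4}\,p(x_j)\,|f''(x_j)|^{-1/2},$$
where the sign is that of $f''$. Indices with $\lambda\notin f'(I_j)$ are omitted. A change of variables gives $\sum_j\int|c_j|^2d\lambda\le\|p\|_2^2$.

By Sard's theorem, the nonmonotone function $f'$ crosses some regular value in both directions. So we may assume that $f''>0$ on $I_1$, that $f''<0$ on $I_2$, and that $f'(I_1)\cap f'(I_2)$ contains a bounded open interval $O$.

*Stationary phase.* For $t>0$, define the unitary operator
$$T_tq(\lambda)=\sqrt{t/2\pi}\int q(x)e^{it(f(x)-\lambda x)}dx$$
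on $L^2(\mathbb R)$. For $q\in C_c^1(I_j)$ and $\lambda\in f'(I_j)$, stationary phase gives
$$e^{-it\varphi_j}T_tq\to e^{\pm i\pi/4}q(x_j)|f''(x_j)|^{-1/2}.$$
The limit, extended by zero, has norm $\|q\|_2$. So the approximation holds in $L^2(\mathbb R)$, and by density it holds for all $q\in L^2(I_j)$.

For any $q\in L^2$ and real $s$,
$$\int|T_tq|^2e^{is\lambda}d\lambda=\int q(x+s/t)\,\overline{q(x)}\,e^{it(f(x+s/t)-f(x))}dx\longrightarrow\int|q|^2e^{isf'}dx .$$
If $q$ is carried by a compact subset of $\{f''=0\}$, then $|T_tq|^2d\lambda$ therefore concentrates near a compact null set, by Sard's theorem. So $T_tq\to0$ in measure. By approximation, compactness can be dropped.

Consequently, $T_t(pe^{iax})-\sum_{j\le n}c_je^{iax_j}e^{it\varphi_j}$ tends to zero in measure on $O$, as first $t\to\infty$ and then $n\to\infty$.

*Passage to a compact group.* Let $\mathcal G\subset\mathbb R^2$ be the rational span of the atoms of $\nu$. Let $\mathcal H_\lambda$ be the rational span of $\mathcal G$ and the points $z_j(\lambda)$. Both are countable. For all but countably many $\lambda\in O$, the following hold.

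1. We have $z_1-z_2\notin\mathcal G$, because $x_1-x_2$ is strictly increasing in $\lambda$.
2. The map $(x,y)\mapsto y-\lambda x$ is injective on $\mathcal H_\lambda$. Indeed, $\varphi_j'=-x_j$, so a nonzero element of the kernel makes $\lambda$ a simple zero of one of countably many $C^1$ functions.
3. The nonatomic part of $\nu$ charges no line of slope $\lambda$, because it charges only countably many lines.

Let $\Omega$ be the compact dual of the discrete group $\mathcal H_\lambda$. By property 2, the characters $\chi_t(x,y)=e^{it(y-\lambda x)}$ are equidistributed in $\Omega$. Define
$$g(\chi)=\sum_jc_j\chi(z_j),\qquad e_a(x,y)=e^{iax},\qquad \kappa_a(\chi)=\exp\Big(-\sum_zK_a(\{z\})\chi(z)\Big).$$
For almost every $\lambda\in O$, we have $g\in L^2(\Omega)$ and $c_1c_2\neq0$.

Evaluate (2) at $(-\lambda t,t)$ and multiply by $t/2\pi$. By property 3 and Wiener's lemma, the nonatomic part of $\hat K_a(-\lambda t,t)$ tends to zero in Cesàro mean square. Let $\Delta_n$ be the difference of the two sides after deleting this part and replacing the three transforms by their $n$-term approximations. The transforms are bounded in $L^2(d\lambda)$, so
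$$\lim_{n\to\infty}\limsup_{T\to\infty}\frac1T\int_0^T\!\!\int_O\min(1,|\Delta_n|)\,d\lambda\,dt=0 .$$
For fixed $\lambda$, $\Delta_n$ is a continuous function of $\chi_t$, so its time average becomes a Haar integral. Letting $n\to\infty$ gives, for almost every $\lambda$ and all rational $a$,
$$g(\chi e_a)\,g(\chi e_{-a})=g(\chi)^2\kappa_a(\chi)\quad\text{for almost every }\chi.\tag{9}$$
Fix such a $\lambda$. By continuity in $L^1(\Omega)$, equation (9) holds for every real $a$.

*Contradiction.* Choose a small $a$ such that the numbers $\zeta_j=e^{iax_j}$ are distinct and $\sum_j|c_j|^2\zeta_j\ne0$.

By property 1, there is a $\mathbb Q$-linear map $\ell:\mathcal H_\lambda\to\mathbb R$ that vanishes on $\mathcal G$ and has $\ell(z_1)\ne\ell(z_2)$. Put $\omega=e^{i\epsilon\ell}$ and $\tilde g(\chi)=g(\chi\omega)$. As $\epsilon\to0$, $\tilde g\to g$ in $L^2$. So for small $\epsilon>0$ we have $\omega(z_1)\ne\omega(z_2)$, and $g\tilde g\ne0$ on a set of positive measure.

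For almost every $\chi$ in this set, consider $g_n=g(\chi e_a^n)$ and $\tilde g_n=\tilde g(\chi e_a^n)$. Since $\omega$ is trivial on $\mathcal G$, both sequences satisfy the same recursion (9). Hence neither vanishes, and $\tilde g_n=r\theta^ng_n$ for some $r,\theta\neq0$.

Ergodic averaging under multiplication by $e_a$ retains exactly the Fourier modes $z$ with $e_a(z)=1$. The $\zeta_j$ are distinct, so Birkhoff's theorem gives, for almost every $\chi$,
$$\frac1M\sum_{n<M}g_{n+l}\overline{g_n}\to\sum_j|c_j|^2\zeta_j^l,\qquad\frac1M\sum_{n<M}g_n\zeta_j^{-n}\to c_j\chi(z_j).$$
The same holds for $\tilde g_n$, with $c_j\omega(z_j)$ in place of $c_j$.

The first limit with $l=0$ forces $|r|=|\theta|=1$. With $l=1$ it forces $\theta=1$. The second limit then gives $\omega(z_1)=r=\omega(z_2)$, a contradiction.

Thus $f$ is convex or concave, and Appendix C completes the proof of Theorem 3.4. ∎
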